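# Optimal Dithering for Quantized Corrupted Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantized corrupted sensing, a structured signal is measured, contaminated by structured corruption, dithered, and quantized with resolution $\Delta$. Under uniform dither the Lasso has error of order $\Delta\sqrt{d/m}$, where $d$ is the complexity of the model and $m$ the number of measurements, and it never sees the dither. This paper determines what is possible when the law of the hidden dither and the decoder are both free. Suppose that the corruption may be a constant offset. We prove that a dither of width $L\Delta$ can give errors $\varepsilon_j$ at the signal norms $r_j=2^{-j}\Delta$ only if $\varepsilon_j\gtrsim\Delta d/m$ and $\sum_j\sqrt{\Delta^2d/(mr_j\varepsilon_j)}\lesssim\sqrt L$. For sparse signals in the compressive regime, and corruption no more complex than the signal, these conditions are also sufficient. Thus no dither of width $O(\Delta)$ improves the worst-case rate of the Lasso. Nevertheless, one fixed multiscale dither keeps that rate and has error $O(1/m)$ at every nonzero signal. Under an offset, a short sequence of convex programs achieves this.

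## I. Introduction

Quantized corrupted sensing seeks a structured signal $x^\star\in\mathbb R^n$ from the samples
$$y=Q\big(\Phi x^\star+\sqrt m\,v^\star+\tau\big).\tag{1}$$
Here $\Phi\in\mathbb R^{m\times n}$ is the sensing matrix, $v^\star$ is an unknown structured corruption, $\tau$ is a random dither, and $Q(a)=\Delta(\lfloor a/\Delta\rfloor+\frac12)$ acts entrywise.

Sun, Cui and Liu [1] introduced this model as a digital version of corrupted sensing [3], [4]. They took $\tau$ uniform on one quantization cell. For norms $f$ and $g$ that promote the two structures, they analyzed the constrained Lasso
$$\min_{x,v}\|y-\Phi x-\sqrt m\,v\|_2\quad\text{s.t.}\quad f(x)\le f(x^\star),\ \ g(v)\le g(v^\star).\tag{2}$$
Its error is $O(\Delta\sqrt{d/m})$, where $d$ is a sum of two squared Gaussian widths.

Two features of that work motivate this one. The decoder (2) does not use the realization of $\tau$, so the dither need not be stored or transmitted. Also, the dither is introduced because of the corruption: in the opening experiment of [1], the undithered Lasso improves with $m$ only when $v^\star=0$. The uniform law is chosen there because it whitens the quantization error. Whitening, however, is only a means to accurate recovery, and so we ask:

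*If the dither is hidden from the decoder, which law should it have? How accurately can the signal then be recovered, and what does the corruption change?*

The following picture explains the answer. An atom of the dither law with mass $p$ creates a sharp threshold in the response of the quantizer. If that threshold lies within the range of a signal of norm $r$, it permits an error of order $rd/(p^2m)$. An unknown offset can move this range anywhere in a cell, so about $\Delta/r$ atoms are needed. Different signal norms need different spacings, and they compete for the same probability mass. We show that this competition constrains every dither law.

### A. Model Assumptions and Contributions

We work under the following assumptions.

- *Gaussian measurements:* the rows $\phi_i^T$ of $\Phi$ are independent $\mathcal N(0,I_n)$ vectors.
- *Hidden dither:* the $\tau_i$ are i.i.d. with law $\nu$ and independent of $\Phi$. The decoder knows $\Phi$, $y$ and $\nu$. We say that $\nu$ has *width* $L\ge1$ if it is supported in an interval of length $L\Delta$.
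- *Fixed unknowns:* as in [1], the pair $(x^\star,v^\star)\in\mathcal X\times\mathcal V$ does not depend on $\Phi$ or $\tau$.

There are three contributions.

- First, we give a converse for all dithers and decoders. If $\mathcal V$ contains the constant vectors, errors $\varepsilon_j$ at the norms $r_j=2^{-j}\Delta$ require
$$\varepsilon_j\ge c\,\frac{\Delta d}{m}\qquad\text{and}\qquad\sum_j\sqrt{\frac{\Delta^2d}{m\,r_j\,\varepsilon_j}}\le C\sqrt L .$$
- Second, we show that these conditions are sufficient, up to constants, for sparse signals with $m\le n$ and corruption of no greater complexity. The best worst-case error is then of order $\Delta(\sqrt{d/(Lm)}+d/m)$. If the corruption is instead sparse in the standard basis, width one already gives $\Delta d/m$.
- Third, for an offset and any norm $f$, we attain the trade-off at width one with $O(\log m)$ convex programs, for every ratio of $m$ to $n$.

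### B. Related Works

Earlier results fall into three groups.

*Hidden uniform dither.* The whitening property is classical [7]. Without corruption, the rate $m^{-1/2}$ was obtained for the Lasso by Thrampoulidis and Rawat [5] and for projected back projection by Xu and Jacques [6]. With corruption it was obtained in [1], and Chen, Liu, Ding and Ng [2] made it uniform over signals and corruptions. To our knowledge, no faster rate has been shown for model (1) with a hidden dither.

*Known dither.* When the decoder is given $\tau$ and there is no corruption, rates close to $1/m$ are available. See Rangan and Goyal [8] and Jacques [9], and see Chen and Yuan [10] for an efficient algorithm. The counting lower bound of order $1/m$ is also well known [10]. These decoders rely on knowing the threshold used in each measurement.

*Dither design for a scalar.* This line of work is closest to our question. Papadopoulos, Wornell and Oppenheim [11] compared random and known control inputs to a quantizer. Chen and Varshney [12] found the identical randomized one-bit quantizer that minimizes the worst-case Cramér–Rao bound, and Kar, Chen and Varshney [13] treated noisy inputs. Those criteria concern regular models and the constant in front of $m^{-1/2}$. Dithers with atoms lie outside their scope, and a scalar problem has no trade-off across signal norms.

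Our converse starts from the idea behind [12], that the output laws trace a curve of bounded Hellinger length. It then uses a monotonicity formula for sums of Gaussians of the kind found in [14]. The likelihood analysis combines standard Hellinger and Vapnik–Chervonenkis arguments [17], [18]. The convex decoder combines the matching loss of [15] with localization near a threshold, an idea from halfspace learning [16].

### C. Organization

Section II collects definitions and known facts. Section III states the results and gives examples. Section IV concludes, and the Appendixes contain the proofs.

## II. Preliminaries

The symbols $c,C,C_0,\dots$ denote positive absolute constants, and $\asymp$ means equality up to such constants. We write $P_a$ for the law of $Q(a+\tau_1)$. For a pair $(x,v)$ we put $\theta=\Phi x+\sqrt m\,v$, and we define $\theta^\star$ likewise. The tangent cone $\mathcal T_f(x^\star)$ consists of all $h$ with $f(x^\star+th)\le f(x^\star)$ for some $t>0$.

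### A. Complexity Measures

A signal set $\mathcal X$ has *local dimension at least $d$* if there are a unit vector $h_0$ and a finite set $\mathcal H$ of unit vectors orthogonal to $h_0$ such that:

- $|\mathcal H|\ge\max\{2,e^d\}$;
- distinct points of $\mathcal H$ are more than $1/2$ apart;
- $rh_0+\eta h\in\mathcal X$ for all $r,\eta>0$ and $h\in\mathcal H$.

For $s$-sparse vectors with $s\ge2$, take $h_0=e_1$ and a Varshamov–Gilbert packing by vectors with $s-1$ nonzero entries of equal magnitude. This gives $d\asymp s\log(en/s)$. For $n_0\times n_0$ matrices of rank at most $\rho$, with $2\le\rho\le n_0$, take $h_0=e_1e_1^T$ and a packing by normalized partial isometries of rank $\rho-1$ in the complementary block. This gives $d\asymp\rho n_0$.

If $\mathcal X\times\mathcal V$ lies in a union of $N$ subspaces of dimension at most $k_0$, where $1\le k_0\le m$, its *complexity* is
$$D=\log N+k_0\log(em/k_0).$$

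The *spread* of a dither law is
$$\Lambda(\nu)=\sum_{l\in\mathbb Z}\nu\big([l\Delta,(l+1)\Delta)\big)^{1/2}.$$
By the Cauchy–Schwarz inequality, width $L$ implies $\Lambda(\nu)\le\sqrt{3L}$.

### B. Error Profiles

Let $r_j=2^{-j}\Delta$. An *error profile* is a family $(\varepsilon_j)_{j\in\mathcal J}$ with $0<\varepsilon_j\le r_j/8$, where $\mathcal J$ is a nonempty finite set of nonnegative integers. A dither and a decoder *attain* it if
$$\mathbb P\big(\|\hat x-x^\star\|_2\le\varepsilon_j\big)\ge0.9$$
for every $j\in\mathcal J$ and every $(x^\star,v^\star)\in\mathcal X\times\mathcal V$ with $r_j\le\|x^\star\|_2<2r_j$.

### C. Some Useful Facts

**Fact 1** (Fano's inequality [17]). *If $X$ is uniform on $N\ge2$ points and can be identified from $Y$ with probability at least $0.9$, then $I(X;Y)\ge0.4\log N$.*

**Fact 2** (Hellinger distance [17]). *Let $H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}$. Then $H^2\ge\mathrm{TV}^2/2$. If $y_i\sim P_i$ are independent, then $\prod_iP_i'(y_i)\ge\prod_iP_i(y_i)$ with probability at most $\exp(-\sum_iH^2(P_i,P_i'))$.*

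**Fact 3** (Sign patterns [18]). *On a space of dimension at most $k_0$, any $M\ge k_0$ affine functions $\ell_i$ produce at most $(eM/k_0)^{k_0}$ patterns $(\mathbb 1\{\ell_i\ge0\})_{i\le M}$.*

**Fact 4** (Symmetrization and contraction [19]). *Let $(a_i,\ell_i)$ be independent pairs, each consisting of a random vector and a random $1$-Lipschitz function with $\ell_i(0)=0$. With independent random signs $\epsilon_i$,*
$$\mathbb E\sup_{u\in T}\Big|\sum_i\big[\ell_i(\langle a_i,u\rangle)-\mathbb E\,\ell_i(\langle a_i,u\rangle)\big]\Big|\le4\,\mathbb E\sup_{u\in T}\Big|\sum_i\epsilon_i\langle a_i,u\rangle\Big|.$$

**Fact 5** (Extended matrix deviation inequality [4, Theorem 1]). *Let $T$ be a subset of the unit sphere of $\mathbb R^n\times\mathbb R^m$, and let $g$ be standard Gaussian in that space. With probability at least $0.99$,*
$$\inf_{(h,e)\in T}\|\Phi h+\sqrt m\,e\|_2\ge\sqrt m-C\Big(1+\mathbb E\sup_{u\in T}|\langle g,u\rangle|\Big).$$

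## III. Main Results

Section III-A gives the converse, Section III-B shows that it is attained, and Section III-C gives a convex decoder.

### A. Limits of Every Dither

The converse uses only one property of the corruption.

**Condition 1.** *Every constant vector $b\mathbf 1$ lies in the closure of $\sqrt m\,\mathcal V+\Delta\mathbb Z^m$.*

This holds for piecewise constant corruption, for low-rank corruption, and for corruption that is sparse in the cosine, Walsh or Haar basis. By Kronecker's theorem it also holds whenever $\mathcal V$ contains a line whose direction has rationally independent entries.

**Theorem 1** (Converse). *Suppose that $\mathcal X$ has local dimension at least $d$ and that $\mathcal V$ satisfies Condition 1. If the dither law $\nu$ and some decoder attain the profile $(\varepsilon_j)_{j\in\mathcal J}$, then*
$$\min_{j\in\mathcal J}\varepsilon_j\ge c\,\frac{\Delta d}{m}\qquad\text{and}\qquad\sum_{j\in\mathcal J}\sqrt{\frac{\Delta^2d}{m\,r_j\,\varepsilon_j}}\le C\Lambda(\nu).\tag{3}$$

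*Remark 1 (The role of corruption).* The proof remains valid if the decoder is told $v^\star$. The obstacle is that the dither must be chosen before the corruption is known. In the sparse and low-rank examples the decoder may also be told the $\ell_1$ or nuclear norm of $x^\star$, since that norm is constant on the packings. Independent, identically distributed noise is covered by absorbing it into $\nu$.

*Remark 2 (Uniform dither).* For the uniform law and $m\ge d$, the proof also gives
$$\varepsilon_j\ge c\Delta\sqrt{\frac{d}{m\log(em/d)}}\qquad\text{for every }j\in\mathcal J.$$
Hence the faster rates below cannot be obtained by changing the decoder alone.

### B. Recovery via Maximum Likelihood

Let $U_j$ be uniform on $2^{-j}\{0,1,\dots,2^j-1\}$. Given $G=2^\ell$ and probability weights $(\alpha_j)_{j\ge\ell}$, let $U$ equal $U_j$ with probability $\alpha_j$. We use the dither
$$\tau_i\sim\Delta\big(U+4\lfloor GU\rfloor\big).\tag{4}$$
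It has width $4G-3$, and for $G=1$ it is simply $\Delta U$. The decoder is
$$(\hat x,\hat v)\in\arg\max_{(x,v)\in\mathcal X\times\mathcal V}\ \prod_{i=1}^mP_{\theta_i}(y_i).\tag{5}$$

**Theorem 2** (Achievability). *Let $\mathcal X\times\mathcal V$ have complexity $D$, and let $L\ge1$. Suppose that a profile satisfies*
$$\min_{j\in\mathcal J}\varepsilon_j\ge C_0\frac{\Delta D}{m}\qquad\text{and}\qquad\sum_{j\in\mathcal J}\sqrt{\frac{\Delta^2D}{m\,r_j\,\varepsilon_j}}\le c_0\sqrt L.\tag{6}$$
*Then it is attained by (5) with a dither of the form (4) and width $L$. More precisely, for each $(x^\star,v^\star)$ the following holds with probability at least $1-2e^{-3D}$: we have $\|\hat x-x^\star\|_2\le\varepsilon_j$ for every $j\in\mathcal J$ with $r_j\le\max\{\|x^\star\|_2,\|\hat x\|_2\}$.*

*Remark 3 (Why a wider dither helps).* The term $4\lfloor GU\rfloor$ passes through the quantizer unchanged. It tags each sample with the position of $U$ to accuracy $1/G$, at a cost of about $\log_2G$ extra bits. Theorem 1 shows that no other use of the width does better.

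Without Condition 1, the converse can fail by a polynomial factor.

**Theorem 3** (Sparse corruption). *Let $\mathcal X\times\mathcal V$ have complexity $D$, with $m\ge CD$. Suppose that each vector in $\mathcal V$ has at most $m/4$ nonzero entries. There is a dither of width one such that, for each $(x^\star,v^\star)$, the decoder (5) satisfies $\|\hat x-x^\star\|_2\le C\Delta D/m$ with probability at least $1-2e^{-3D}$.*

#### Examples

Let $\mathcal X$ be the $s$-sparse vectors with $s\ge2$, and put $d=s\log(en/s)$. Let $\mathcal V$ be the vectors that are $k$-sparse in a given orthonormal basis, with $1\le k\le s$. If $Cd\le m\le n$, then $D\le4d$. Conditions (3) and (6) therefore agree up to constants.

**Corollary 1.** *In this setting, suppose that the basis contains a constant vector.*

1. *The smallest error that a dither of width $L$ can guarantee, with probability $0.9$, at every signal and corruption is of order*
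$$\Delta\Big(\sqrt{\frac d{Lm}}+\frac dm\Big).$$
2. *Let $L=1$, $K\ge1$ and $m\ge CK^24^Kd$. The smallest $A$ for which the errors $\varepsilon_j=A\Delta^2d/(mr_j)$, $0\le j<K$, are attainable together is of order $K^2$.*

For the first claim, apply both theorems with $\varepsilon_j=\varepsilon$ at the single index satisfying $8\varepsilon\le r_j<16\varepsilon$. If both $x^\star$ and $\hat x$ have norm below $r_j$, the error is below $32\varepsilon$ anyway. For the second claim, the sum in (3) is of order $K/\sqrt A$.

*Remark 4 (Gaussian width does not determine the rate).* Sparsity in the standard basis and sparsity in the cosine basis differ by a rotation, so [1] gives them the same guarantee. With the best dither of width one, the worst-case error is $O(\Delta d/m)$ in the first case and of order $\Delta\sqrt{d/m}$ in the second.

### C. Recovery via Localized Lassos

We now take $\sqrt m\,v^\star=b^\star\mathbf 1$, the corruption that drives the converse, and describe the procedure in units with $\Delta=1$. Let $(\alpha_j)_{j\ge0}$ be positive weights with sum one and $\frac14\le\alpha_{j+1}/\alpha_j\le4$. Let the dither be uniform on $[0,1)$ with probability $\frac12$, and equal to $U_j$ with probability $\alpha_j/2$. By Hermite's identity, the mean response is
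$$q(a)=\mathbb E\,Q(a+\tau_1)=\frac{1+a}2+\frac12\sum_{j\ge0}\alpha_j2^{-j}\lfloor2^ja\rfloor .$$
Put $\Psi(a)=\int_0^aq$. For a set $S$ of measurements, consider the convex program
$$\min_{x,b}\ \sum_{i\in S}\Big[\Psi(\phi_i^Tx+b)-y_i(\phi_i^Tx+b)\Big]\quad\text{s.t.}\quad f(x)\le f(x^\star).\tag{7}$$
When $q(a)=a$, this is the Lasso. Fix a number
$$\gamma\ge1+\mathbb E\sup\{|\langle g,h\rangle|:h\in\mathcal T_f(x^\star),\ \|h\|_2\le1\},\qquad g\sim\mathcal N(0,I_n).$$
The decoder has two stages.

1. Solve (7) on the first $\lfloor m/2\rfloor$ measurements to get $(x_0,b_0)$, and stop if $x_0=0$. Otherwise let $j'\ge0$ be the least integer with $w:=2^{-j'}\le\|x_0\|_2$. Put
$$\bar\varepsilon=\frac{C_1\gamma}{\sqrt m},\qquad\varepsilon_*=\frac{C_2\gamma^2}{\alpha_{j'}^2\,w\,m},\qquad T=\lfloor\log_2(\bar\varepsilon/\varepsilon_*)\rfloor.$$
2. If $T\ge1$, do the following for $l=T,T-1,\dots,1$. Take $\lfloor2^{-l/2}m/5\rfloor$ unused measurements. Keep those whose currently predicted value is within $13\cdot2^{l-T}\bar\varepsilon$ of $w\mathbb Z$, and solve (7) on them.

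**Theorem 4** (Localized Lassos). *Let $m\ge C\gamma^2$, and let $j\ge0$ be the least integer with $r_j\le\|x^\star\|_2$. With probability at least $0.9$,*
$$\sqrt{\|\hat x-x^\star\|_2^2+|\hat b-b^\star|^2}\le C\Delta\min\Big\{\frac\gamma{\sqrt m},\ \frac{2^j\gamma^2}{\alpha_j^2\,m}\Big\}.$$
*For $x^\star=0$ the second term is omitted.*

#### Examples

For $s$-sparse vectors and the $\ell_1$ norm, let $d=s\log(en/s)$. For $n_0\times n_0$ matrices of rank at most $\rho$ and the nuclear norm, let $d=\rho n_0$. Assume $s,\rho\ge2$. In both cases one may take $\gamma^2\asymp d$ [20]. Choosing $\alpha_j\propto(j+1)^{-a/2}$ gives the following.

**Corollary 2.** *For each $a\in(2,4]$ there is one dither of width one, independent of $m$, $n$ and the structure, with the following property. If $m\ge Cd$ and $r=\min\{\|x^\star\|_2,\Delta\}$, then under any offset, with probability at least $0.9$,*
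$$\|\hat x-x^\star\|_2\le C_a\min\Big\{\Delta\sqrt{\frac dm},\ \frac{\Delta^2d}{m\,r}\log^a\frac{e\Delta}r\Big\}.$$
*For $a=2$, no dither of width one and no decoder satisfy such a bound for all $m$, even if both may depend on $m$.*

The last claim follows from (3) as $m\to\infty$, because $\sum_j1/(j+1)$ diverges.

## IV. Conclusion

We have characterized, up to constants, the errors that a hidden dither can deliver for sparse signals in the compressive regime when the corruption may contain an offset. Uniform dither with the Lasso is optimal in the worst case among dithers of bounded width. A multiscale dither retains that guarantee and has the rate $1/m$ at each nonzero signal.

The upper bounds assume Gaussian measurements, fixed unknowns and no unstructured noise. We have not determined the sharp trade-off when the corruption is much more complex than the signal. The convex decoder covers offsets and width one only.

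## Appendix A: Proofs of Main Results

By scaling, we take $\Delta=1$. We use five lemmas, which are proved in Appendix B.

For $g\sim\mathcal N(0,1)$ independent of $\tau_1$, let $I_\eta(a)$ be the mutual information between $g$ and $Q(a+\eta g+\tau_1)$. Let $p(a)=\mathbb P(0\le a+\tau_1<1)$. Let $\mu$ be the sum of all integer translates of the variation measure $|d\sqrt p|$.

**Lemma 1.** *The measure $\mu$ is $1$-periodic with $\mu([0,1))\le2\Lambda(\nu)$, and*
$$I_\eta(a)\le C\Big(\int e^{-(t-a)^2/(16\eta^2)}\,d\mu(t)\Big)^2.$$

**Lemma 2.** *Let $\sigma\ne0$ be a positive, locally finite, $1$-periodic measure, and let $u_R(b)=\int e^{-(z-b)^2/(2R^2)}d\sigma(z)$. For every $R_0>0$,*
$$\int_{R_0}^\infty\min_b\sqrt{u_R(b)}\ \frac{dR}{R^2}\le\frac2{R_0}\int_0^1\sqrt{u_{R_0}(b)}\,db.$$

We say that $\Gamma\subset\mathbb R$ *separates* $a$ and $a'$ if $\min\{a,a'\}<t\le\max\{a,a'\}$ for some $t\in\Gamma$.

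**Lemma 3.** *Let $\phi\sim\mathcal N(0,I_n)$, $A=\phi^Tx+b$ and $W=\phi^Th+e$, where $x\ne0$. Put $g=\phi^Tx/\|x\|_2$.*

*(a) There are signs $\varsigma,\varsigma'$ and an event $F$, independent of $g$ and of probability at least $0.15$, such that $\varsigma W\ge\|h\|_2+|e|$ on $F\cap\{\varsigma'g\ge1\}$.*

*(b) Let $0<\eta\le w\le8\|x\|_2$. Let $E$ be the event that $1\le\varsigma'g\le9$ and $0<\varsigma(t-A)<\eta$ for some $t\in w\mathbb Z$. Then $\mathbb P(E)\ge c\eta/w$. Consequently, $w\mathbb Z$ separates $A$ and $A+W$ with probability at least $c\min\{1,\|h\|_2/w\}$.*

For a deterministic pair $(x,v)$, let $Z_\Gamma(x,v)$ count the indices $i$ at which $\Gamma$ separates $\theta_i$ and $\theta_i^\star$. Put $\bar Z_\Gamma(x,v)=\mathbb EZ_\Gamma(x,v)$.

**Lemma 4.** *Let $\nu$ be supported on $2^{-J}\mathbb Z\cap[0,4G)$, where $G$ and $2^J$ lie in $[1,m/k_0]$. Consider at most $J+1$ sets $\Gamma\subset2^{-J}\mathbb Z$. Suppose that for each of them there is $\beta_\Gamma\in(0,1]$ such that $H^2(P_a,P_{a'})\ge\beta_\Gamma$ whenever $\Gamma$ separates $a$ and $a'$. Then, with probability at least $1-2e^{-3D}$, the solution of (5) satisfies $\bar Z_\Gamma(\hat x,\hat v)\le CD/\beta_\Gamma$ for all these sets.*

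In the setting of Theorem 4, write $z=(x,b)$ and $\bar\phi_i=(\phi_i,1)$.

**Lemma 5.** *Let $w=2^{-j}$ with $j\ge0$. Let $z_1=(x_1,b_1)$ be fixed, with $\|x_1\|_2\ge w/2$ and $\|z_1-z^\star\|_2\le\varepsilon\le w/4$. Among $M$ measurements, let $S$ consist of those with $\operatorname{dist}(\bar\phi_i^Tz_1,w\mathbb Z)\le13\varepsilon$. Except with probability $C\gamma/(\alpha_j\sqrt{Mw\varepsilon})$, every solution of (7) is within $\varepsilon/2$ of $z^\star$.*

### A. Proof of Theorem 1

Put $\delta=\sqrt{d/m}$, $\Lambda=\Lambda(\nu)$ and $\eta_j=4\varepsilon_j\le r_j/2$.

**Step 1: Reduction to a scalar channel.** Fix $j\in\mathcal J$ and $R\in[\frac32r_j,2r_j)$. Write $\eta=\eta_j$ and $r=\sqrt{R^2-4\eta^2}>0$. The signals $rh_0+\eta h$, $h\in\mathcal H$, have norm $\sqrt{R^2-3\eta^2}\in[r_j,2r_j)$ and are more than $2\varepsilon_j$ apart. Let $X$ be uniform on them, and fix any $v\in\mathcal V$. Fact 1 gives $I(X;y\mid\Phi)\ge0.4d$.

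Let $A_i=r\phi_i^Th_0+\sqrt m\,v_i$. Mutual information is at most the mean Kullback–Leibler divergence to any reference law. Given $\Phi$, use the reference law $\bigotimes_i\mathbb E_gP_{A_i+\eta g}$. For each $h\in\mathcal H$, the variable $\phi_i^Th$ is standard normal and independent of $A_i$. Therefore
$$0.4d\le\sum_i\mathbb EI_\eta(A_i)=\sum_i\bar I(\sqrt m\,v_i),\qquad\bar I(b):=\mathbb EI_\eta(b+rg).$$
The function $I_\eta$ is $1$-periodic. It is also bounded, since revealing $\tau_1$ only increases it and Lemma 1 applies to the undithered quantizer. So $\bar I$ is periodic and continuous, and Condition 1 yields
$$\bar I(b)\ge0.4\,\delta^2\qquad\text{for every }b\in\mathbb R.\tag{8}$$

**Step 2: Averaging over the offset.** Integrating (8) gives $\int_0^1I_\eta\ge0.4\delta^2$. By revealing $\tau_1$, we see that this integral is at most its value for the undithered quantizer. In that case $\mu$ has mass $2$ at each integer, and Lemma 1 bounds the integral by $C\eta$. This proves the first inequality in (3).

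For the dither that is uniform on $(-\frac12,\frac12]$, the function $p$ is triangular. Then $\mu$ has density at most $C\operatorname{dist}(t,\mathbb Z+\frac12)^{-1/2}$, and Lemma 1 gives
$$I_\eta(a)\le\frac{C\eta^2}{\eta+\operatorname{dist}(a,\mathbb Z+\frac12)}.$$
Thus $\delta^2\le C\eta^2\log(e/\eta)$, which proves Remark 2.

**Step 3: One measure for all scales.** Assume $\Lambda<\infty$, and put $\eta_*=c_1\delta/\Lambda$ with $c_1$ small. Indices with $\eta_j>\eta_*$ have $r_j>2\eta_*$. Their contribution to the sum in (3) is at most
$$2\delta\eta_*^{-1/2}\sum_{r_j>2\eta_*}r_j^{-1/2}\le C\delta/\eta_*=C\Lambda/c_1.$$

Now suppose $\eta=\eta_j\le\eta_*$. With $\bar t=(t+t')/2$, we have
$$(t-a)^2+(t'-a)^2=2(\bar t-a)^2+\tfrac12(t-t')^2.\tag{9}$$
Expand the square in Lemma 1 and integrate over $a\sim\mathcal N(b,r^2)$. Since $R^2=r^2+4\eta^2$, we get
$$\bar I(b)\le\frac{C\eta}R\iint e^{-(t-t')^2/(32\eta^2)}\,e^{-(\bar t-b)^2/(2R^2)}\,d\mu(t)\,d\mu(t').$$
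Let $\sigma$ be the image of $e^{-(t-t')^2/(32\eta_*^2)}d\mu(t)\,d\mu(t')$ under $(t,t')\mapsto\bar t$. It is periodic, locally finite and nonzero, and it does not depend on $j$. Define $u_R$ as in Lemma 2. Since $\eta_j\le\eta_*$, inequality (8) implies
$$\min_bu_R(b)\ge c\,\delta^2R/\eta_j\qquad\text{for all }R\in[\tfrac32r_j,2r_j).\tag{10}$$

**Step 4: Summing over the scales.** By (9), $\sqrt{u_{2\eta_*}(b)}=\int e^{-(t-b)^2/(16\eta_*^2)}d\mu(t)$. Hence
$$\int_0^1\sqrt{u_{2\eta_*}(b)}\,db=4\sqrt\pi\,\eta_*\,\mu([0,1))\le8\sqrt\pi\,\eta_*\Lambda=8\sqrt\pi\,c_1\delta.\tag{11}$$
Because $u_R$ increases with $R$, it follows that $\min_bu_R\le64\pi c_1^2\delta^2$ for $R\le2\eta_*$. In (10) we have $R\ge\eta_j$, so the two bounds are incompatible once $c_1$ is small.

The intervals in (10) therefore lie in $(2\eta_*,\infty)$, and they are disjoint. Lemma 2 and (11) give
$$c\sum_{j:\,\eta_j\le\eta_*}\frac\delta{\sqrt{r_j\varepsilon_j}}\le\int_{2\eta_*}^\infty\min_b\sqrt{u_R(b)}\,\frac{dR}{R^2}\le8\sqrt\pi\,\Lambda.$$
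Adding the contribution bounded in Step 3 completes the proof. ∎

### B. Proof of Theorem 2

**Step 1: Choice of the dither.** Let $J=\lfloor\log_2(m/(C_0D))\rfloor$. By (6), each $j\in\mathcal J$ satisfies $j\le J$. Let $G=2^\ell$ be the largest power of two with $4G-3\le L$ and $\ell\le J$. If $\mathcal J$ contains an index above $\ell$, then $G>L/8$.

Put $\lambda_j=\sqrt{2^jD/(m\varepsilon_j)}$ and $\lambda=\sum_{j\in\mathcal J}\lambda_j$. In (4), set $\alpha_j=\lambda_j/(2\lambda)$ for $j\in\mathcal J$ with $j>\ell$. Give the remaining weight, which is at least $\frac12$, to level $\ell$.

**Step 2: The cost of crossing a threshold.** Let $j$ be a level with $p_j:=\alpha_j2^{-j}>0$. We claim that
$$H^2(P_a,P_{a'})\ge Gp_j^2/2\qquad\text{if }a<t\le a'\text{ for some }t\in2^{-j}\mathbb Z.$$
The tag $\lfloor GU\rfloor$ is uniform on $G$ values.

If $a'\ge a+2$, the outputs produced by $a$ with tag $0$ are impossible under $a'$. Then $H^2\ge1-\sqrt{1-1/G}\ge1/(2G)$, which suffices because $p_j\le1/G$.

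If $a'<a+2$, both $\lfloor a+U\rfloor$ and $\lfloor a'+U\rfloor$ lie in $\lfloor a\rfloor+\{0,1,2,3\}$. The output then determines the tag, by the same rule under both laws. So $H^2$ is the average of the $G$ conditional squared distances.

Let $u\in[0,1)$ satisfy $t+u\in\mathbb Z$. Then $\mathbb P(U=u)\ge p_j$. The event $\{a+U\ge t+u\}$ is contained in $\{a'+U\ge t+u\}$, and their difference contains $\{U=u\}$. Given the tag of $u$, the total variation distance is thus at least $Gp_j$. Fact 2 gives $H^2\ge G^{-1}(Gp_j)^2/2$, as claimed.

**Step 3: The error bound.** Apply Lemma 4 to the grids $2^{-j}\mathbb Z$ with $\alpha_j>0$. Bound $\bar Z_\Gamma$ from below by Lemma 3(b), taking for $x$ the longer of the two signals. For every such level with $2^{-j}\le\max\{\|x^\star\|_2,\|\hat x\|_2\}$, we obtain
$$\min\{2^{-j},\|\hat x-x^\star\|_2\}\le\frac{C2^jD}{G\alpha_j^2m}.\tag{12}$$

For $j\in\mathcal J$ with $j>\ell$, the right side equals $4C\varepsilon_j\lambda^2/G\le32Cc_0^2\varepsilon_j$. For small $c_0$ this is at most $\varepsilon_j<2^{-j}$, so the error is at most $\varepsilon_j$.

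For $j\in\mathcal J$ with $j\le\ell$, use (12) at level $\ell$. Its right side is at most $4CD/m$. For large $C_0$ this is less than $C_0D/m\le\min\{2^{-\ell},\varepsilon_j\}$, and the same conclusion follows. Finally, $2e^{-3D}<0.1$ because $D\ge1$. ∎

### C. Proof of Theorem 3

Let $J=\lfloor\log_2(m/D)\rfloor$. For $1\le j\le J$, place mass $2^{-j/2}/10$ at each of $2^{-j}$ and $1-2^{-j}$. Place the remaining mass, which is at least $\frac12$, at $0$.

As in Step 2 above, an atom of mass $p$ at $u$ gives $H^2\ge p^2/2$ across each point of $\mathbb Z-u$. So Lemma 4 applies with $\Gamma_0=\mathbb Z$, $\beta_0=\frac18$, and with $\Gamma_j=\{\pm2^{-j}\}$, $\beta_j=2^{-j}/200$.

Let $(x,v)$ be any pair that satisfies the conclusion of that lemma. Put $h=x-x^\star$ and $r=\max\{\|x\|_2,\|x^\star\|_2\}$. If $r\ge\frac18$, Lemma 3(b) gives $m\min\{1,\|h\|_2\}\le CD$, which is the claim for large $m/D$. If $r<2^{-J}$, then $\|h\|_2\le4D/m$.

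Otherwise choose $j$ with $2r\le2^{-j}<4r$; then $1\le j\le J$. Both corruptions vanish on at least $m/2$ coordinates. On each of them, apply Lemma 3(a) to the longer signal, so that $A=rg$, and take $t=\varsigma'2^{-j}$. The event
$$0<\varsigma(t-A)<\|h\|_2/2$$
forces $1\le\varsigma'g\le5$ and has probability at least $c\|h\|_2/r$. On its intersection with $F$, the point $t$ separates the two measurements. Hence $m\|h\|_2/r\le C2^jD\le CD/r$, as required. ∎

### D. Proof of Theorem 4

**Step 1: The first estimate.** Let $\mathcal L$ be the objective in (7), and let $\xi_i=y_i-q(\theta_i^\star)$. Then $|\xi_i|\le1$ and $\mathbb E[\xi_i\mid\phi_i]=0$. The error of any feasible point lies in the cone $\mathcal C=\mathcal T_f(x^\star)\times\mathbb R$. With $\zeta_i=\bar\phi_i^Tu$,
$$\mathcal L(z^\star+u)-\mathcal L(z^\star)=\sum_{i\in S}\big[B_i(\zeta_i)-\xi_i\zeta_i\big],\qquad B_i(\zeta)=\int_0^\zeta\big[q(\theta_i^\star+t)-q(\theta_i^\star)\big]dt.\tag{13}$$
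Since $q(a)-a/2$ is nondecreasing, $B_i(\zeta)\ge\zeta^2/4$.

Take $S$ to be the first half of the sample. Fact 5, applied to constant corruptions, gives $\sum_S\zeta_i^2\ge cm\|u\|_2^2$ on $\mathcal C$. Fact 4 and Markov's inequality give $|\sum_S\xi_i\zeta_i|\le C\gamma\sqrt m\,\|u\|_2$ on $\mathcal C$. Each holds with probability at least $0.99$. As (13) is nonpositive at the minimizer, the first estimate is within $\bar\varepsilon$ of $z^\star$ when $C_1$ is large. We condition on such a first half.

**Step 2: The refinements.** Suppose $T\ge1$. Then $w\ge2C_2\bar\varepsilon/C_1^2$. For large $C_2$ we have $w\ge4\bar\varepsilon$ and $2^T\le\sqrt m$. The batches have total size below $m/2$, and batch $l$ has size $M\ge2^{-l/2}m/10$.

Assume that round $l$ starts within $\varepsilon=2^{l-T}\bar\varepsilon\ge2^l\varepsilon_*$ of $z^\star$. The current signal estimate then has norm at least $w-2\bar\varepsilon\ge w/2$, and it is independent of the new batch. By Lemma 5, the round ends within $\varepsilon/2$ of $z^\star$, except with probability
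$$\frac{C\gamma}{\alpha_{j'}\sqrt{Mw\varepsilon}}\le\frac{C'2^{-l/4}}{\sqrt{C_2}}.$$
These probabilities sum to less than $0.05$ for large $C_2$. The final error is then at most $2^{-T}\bar\varepsilon\le\min\{\bar\varepsilon,2\varepsilon_*\}$. If $T\le0$, the first estimate already has error at most $\min\{\bar\varepsilon,2\varepsilon_*\}$.

**Step 3: Identifying the scale.** If $\|x^\star\|_2>2\bar\varepsilon$, then $\|x_0\|_2$ and $\|x^\star\|_2$ agree within a factor of two. So $|j-j'|\le1$ and $\varepsilon_*\asymp2^j\gamma^2/(\alpha_j^2m)$. If $0<\|x^\star\|_2\le2\bar\varepsilon$, then $2^j\gamma^2/m\ge c\bar\varepsilon$, and the bound $\bar\varepsilon$ suffices. It also suffices for $x^\star=0$. ∎

## Appendix B: Proofs of the Lemmas

### A. Proof of Lemma 1

Write $p=\sum_lp_l$, where $p_l(a)=\nu([-a,1-a)\cap[l,l+1))$. Each $p_l$ increases from $0$ to $\nu([l,l+1))$ and then decreases to $0$. Since $\sqrt p$ is the $\ell_2$ norm of $(\sqrt{p_l})_l$, its total variation is at most $2\Lambda(\nu)$. That variation equals $\mu([0,1))$.

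For a random variable $Y\ge0$ and any $z>0$,
$$\operatorname{Ent}(Y):=\mathbb E\,Y\log\frac Y{\mathbb EY}\le\mathbb E\Big[Y\log\frac Yz-Y+z\Big]\le\frac{\mathbb E(Y-z)^2}z.$$
Let $F\ge0$ be right-continuous and of bounded variation, with $A=\int e^{-t^2/16}|dF|(t)>0$. Then $|F(g)-F(0)|\le Ae^{g^2/16}$. Taking $\sqrt z=F(0)+A$, we get
$$|F(g)-\sqrt z|\le2Ae^{g^2/16},\qquad F(g)+\sqrt z\le2\sqrt z\,e^{g^2/16}.$$
Hence $\operatorname{Ent}(F(g)^2)\le16A^2\,\mathbb Ee^{g^2/4}=16\sqrt2A^2$. The same bound is trivial if $A=0$.

Now $I_\eta(a)=\sum_l\operatorname{Ent}(F_l(g)^2)$ with $F_l(g)=\sqrt{p(a+\eta g-l)}$. The corresponding numbers $A_l$ sum to $\int e^{-(t-a)^2/(16\eta^2)}d\mu(t)$, and $\sum_lA_l^2\le(\sum_lA_l)^2$. ∎

### B. Proof of Lemma 2

The function $u=u_R(b)$ is smooth, positive and periodic in $b$. Let $M$ and $V\ge0$ be the mean and variance of $(z-b)/R$ under the probability measure $u^{-1}e^{-(z-b)^2/(2R^2)}d\sigma(z)$. Differentiation under the integral gives
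$$R\,\partial_bu=uM,\qquad R\,\partial_bM=V-1,\qquad R\,\partial_Ru=u(M^2+V).$$
Both $M$ and $\sqrt u\,M$ are periodic in $b$. Integrating their derivatives over a period yields
$$\int_0^1V\,db=1,\qquad\int_0^1\sqrt u\,\big(\tfrac12M^2+V-1\big)\,db=0.$$
Put $\mathcal E(R)=R^{-1}\int_0^1\sqrt u\,db$. These identities give
$$\mathcal E'(R)=\frac1{R^2}\int_0^1\sqrt u\,\Big(\frac{M^2+V}2-1\Big)db=-\frac1{2R^2}\int_0^1\sqrt u\,V\,db\le-\frac{\min_b\sqrt u}{2R^2}.$$
Integrate from $R_0$ to $\infty$ and use $\mathcal E\ge0$. ∎

### C. Proof of Lemma 3

Write $W=h_1g+h_2g'+e$. Here $h_2\ge0$, $h_1^2+h_2^2=\|h\|_2^2$, and $g'$ is standard normal and independent of $g$. With $\operatorname{sign}(0)=1$, take $\varsigma=\operatorname{sign}(e)$, $\varsigma'=\varsigma\operatorname{sign}(h_1)$ and $F=\{\varsigma g'\ge1\}$. If $h_2=0$, take $F$ to be the whole space. This proves (a).

The condition $1\le\varsigma'g\le9$ confines $A$ to an interval of length $8\|x\|_2\ge w$, on which its density is at least $c/\|x\|_2$. That interval contains at least $4\|x\|_2/w$ full periods of the grid. Each period contributes length $\eta$ to $E$, so $\mathbb P(E)\ge c\eta/w$. For the last claim, take $\eta=\min\{w,\|h\|_2\}$ and consider $E\cap F$. ∎

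### D. Proof of Lemma 4

Condition on $\Phi$. A pair with positive likelihood satisfies $\|\theta-\theta^\star\|_\infty\le5G$. The law $P_a$ depends only on $\lfloor2^Ja\rfloor$, so each coordinate has at most $11(m/k_0)^2$ breakpoints in this range. By Fact 3, the number of distinct product laws arising in this range is at most
$$N\big(11e(m/k_0)^3\big)^{k_0}\le e^{4D}.$$
In particular, the maximum in (5) exists. Fact 2 and a union bound show that $\sum_iH^2(P_{\hat\theta_i},P_{\theta_i^\star})\le7D$ with probability at least $1-e^{-3D}$. On this event, $Z_\Gamma(\hat x,\hat v)\le7D/\beta_\Gamma$ for every $\Gamma$.

It remains to compare $Z=Z_\Gamma$ with its mean $\bar Z$. Let $\mathcal B$ be the event that $\bar Z>8Z+100D$ for some pair. Let $Z'$ be computed from an independent copy $\Phi'$. For such a pair, Chebyshev's inequality gives $Z'\ge\bar Z/2$ with conditional probability at least $\frac12$. So $\mathbb P(\mathcal B)$ is at most twice the probability that some pair satisfies
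$$Z'-Z\ge\tfrac35(Z+Z')\qquad\text{and}\qquad Z+Z'\ge50D.\tag{14}$$

Fix the $2m$ rows and exchange $\phi_i$ with $\phi_i'$ at random, independently over $i$. Each separation indicator is determined by comparing $\theta_i$ with the two neighbours of $\theta_i^\star$ in $\Gamma$. By Fact 3, there are at most $N(4em/k_0)^{k_0}\le e^{3D}$ indicator patterns. For each pattern $Z+Z'$ is fixed, and Hoeffding's inequality bounds the probability of (14) by $e^{-9D}$.

Thus $\mathbb P(\mathcal B)\le2e^{-6D}$. There are at most $J+1\le e^D$ sets $\Gamma$, so with probability at least $1-e^{-3D}$ none of these events occurs. Combining the two parts proves the lemma. ∎

### E. Proof of Lemma 5

Let $\chi_i=\mathbb 1\{i\in S\}$ and $\kappa=\varepsilon/w$. Note that $\|x^\star\|_2\ge w/4$. Let $t_i$ be the point of $w\mathbb Z$ nearest to $\theta_i^\star$; almost surely it is unique and differs from $\theta_i^\star$. Put $\ell_i(\zeta)=|\theta_i^\star+\zeta-t_i|$ if $t_i$ lies between $\theta_i^\star$ and $\theta_i^\star+\zeta$, and $\ell_i(\zeta)=0$ otherwise. This function is $1$-Lipschitz and vanishes at $0$.

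The nondecreasing function $q$ jumps by at least $p=\alpha_jw/2$ at $t_i$, so $B_i\ge p\,\ell_i$ in (13). By convexity, it suffices to prove that
$$\sum_i\chi_i\big[p\,\ell_i(\zeta_i)-\xi_i\zeta_i\big]>0\qquad\text{for all }u\in\mathcal C\text{ with }\|u\|_2=\varepsilon/2.\tag{15}$$

*The mean.* Apply Lemma 3 with $A=\theta_i^\star$, $W=\zeta_i$ and $\eta=\varepsilon/4$. On $E\cap F$ we have $|\theta_i^\star-t_i|<\varepsilon/4$ and $\ell_i(\zeta_i)\ge\varepsilon/4$. On $E$ we also have
$$|\bar\phi_i^T(z_1-z^\star)|\le(10+|g''|)\,\varepsilon,$$
where $g''$ is standard normal and independent of $g$. So $\chi_i=1$ on $E\cap\{|g''|\le2\}$.

Since $\mathbb P(|g''|>2)<0.05$, the three events occur together with probability at least $0.1\,\mathbb P(E)\ge c\kappa$. The terms $\chi_i\xi_i\zeta_i$ are centered. Hence the sum in (15) has mean at least $cpM\kappa\varepsilon$.

*The fluctuation.* Put $g_i=\phi_i^Tx_1/\|x_1\|_2$. Then $\chi_i$ indicates that $g_i$ lies in a periodic set, whose period is at most $2$ and whose density is at most $26\kappa$. Consequently $\mathbb E\chi_i(1+g_i^2)\le C\kappa$.

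Consider the vector $\sum_i\epsilon_i\chi_i\bar\phi_i$. Its component along $x_1$ and its last coordinate have second moments at most $CM\kappa$. Given all $g_i$ and $\epsilon_i$, its component in $x_1^\perp$ is $\sqrt{|S|}$ times a standard Gaussian vector of that subspace. By Jensen's inequality, restricting a standard Gaussian vector to a subspace does not increase the expected supremum in the definition of $\gamma$. Therefore
$$\mathbb E\sup_{u\in\mathcal C,\ \|u\|_2=\varepsilon/2}\Big|\sum_i\epsilon_i\chi_i\bar\phi_i^Tu\Big|\le C\varepsilon\gamma\sqrt{M\kappa}.$$
By Fact 4 with $a_i=\chi_i\bar\phi_i$, a bound of the same order holds for the expected uniform deviation of the sum in (15) from its mean. By Markov's inequality, (15) fails with probability at most
$$\frac{C\gamma}{p\sqrt{M\kappa}}=\frac{2C\gamma}{\alpha_j\sqrt{Mw\varepsilon}}.\qquad∎$$

## References

[1] Z. Sun, W. Cui, and Y. Liu, "Quantized corrupted sensing with random dithering," *IEEE Trans. Signal Process.*, 2022. arXiv:2103.13191.

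[2] J. Chen, Z. Liu, M. Ding, and M. K. Ng, "Uniform recovery guarantees for quantized corrupted sensing using structured or generative priors," *SIAM J. Imaging Sci.*, 2024. arXiv:2401.08402.

[3] R. Foygel and L. Mackey, "Corrupted sensing: Novel guarantees for separating structured signals," *IEEE Trans. Inf. Theory*, 2014.

[4] J. Chen and Y. Liu, "Stable recovery of structured signals from corrupted sub-Gaussian measurements," *IEEE Trans. Inf. Theory*, 2019.

[5] C. Thrampoulidis and A. S. Rawat, "The generalized Lasso for sub-Gaussian measurements with dithered quantization," *IEEE Trans. Inf. Theory*, 2020.

[6] C. Xu and L. Jacques, "Quantized compressive sensing with RIP matrices: The benefit of dithering," *Inf. Inference*, 2020.

[7] R. M. Gray and T. G. Stockham, "Dithered quantizers," *IEEE Trans. Inf. Theory*, 1993.

[8] S. Rangan and V. K. Goyal, "Recursive consistent estimation with bounded noise," *IEEE Trans. Inf. Theory*, 2001.

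[9] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," *IEEE Trans. Inf. Theory*, 2016.

[10] J. Chen and M. Yuan, "Optimal quantized compressed sensing via projected gradient descent," arXiv:2407.04951.

[11] H. Papadopoulos, G. Wornell, and A. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inf. Theory*, 2001.

[12] H. Chen and P. K. Varshney, "Performance limit for distributed estimation systems with identical one-bit quantizers," *IEEE Trans. Signal Process.*, 2010.

[13] S. Kar, H. Chen, and P. K. Varshney, "Optimal identical binary quantizer design for distributed estimation," *IEEE Trans. Signal Process.*, 2012. arXiv:1205.6907.

[14] J. Bennett, A. Carbery, and T. Tao, "On the multilinear restriction and Kakeya conjectures," *Acta Math.*, 2006.

[15] P. Auer, M. Herbster, and M. K. Warmuth, "Exponentially many local minima for single neurons," in *Proc. NIPS*, 1995.

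[16] P. Awasthi, M.-F. Balcan, and P. M. Long, "The power of localization for efficiently learning linear separators with noise," *J. ACM*, 2017.

[17] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[18] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.
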